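\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\kg}{\kappa_g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\operatorname{grad}}

\begin{document}
\title{Optimal Curvature Dependence and Linear Speedup for Distributed Stochastic
Weakly-convex Optimization on Riemannian Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ networked agents that minimize an average of weakly-convex stochastic costs over a
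compact embedded submanifold with geodesic curvature at most $\kg$. Zhao, Wang, Lei and Chen
obtained the rate $\mathcal O((1+\kg)/\sqrt T)$ with $T$ samples per agent and multi-step
consensus. We add smoothing and momentum to their retraction-based framework and prove the rate
$\mathcal O(\sqrt{(1+\kg)/(NT)})+\mathcal O(T^{-3/5})$ with one exchange per sample. The result
covers every one-sided stochastic model, and its leading term does not depend on the graph, the
dimension or the retraction. Chebyshev mixing lowers the second term to
$\tilde{\mathcal O}(T^{-2/3})$. For proximal point and prox-linear models the second term is also
dimension-free. For all large $\kg$ we prove a matching lower bound $\Omega(\sqrt{\kg/(NT)})$.
It holds for randomized algorithms, even when the costs are convex in the ambient space.
\end{abstract}

\begin{IEEEkeywords}
Distributed stochastic optimization, Riemannian submanifolds, weak convexity, linear speedup,
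lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Dictionary learning, robust subspace estimation and blind deconvolution combine a nonsmooth loss
with a manifold constraint. When the data are spread over a network, they take the form
\begin{equation}\label{p}
\min_{X\in\M}\ f(X)=\frac1N\sum_{i=1}^N f_i(X),\qquad f_i(X)=\E_{\xi_i}[\tilde F_i(X,\xi_i)],
\end{equation}
where $\M\subset\R^n$ is a compact submanifold and each $f_i$ is Lipschitz and weakly-convex.
Agent $i$ samples its own cost and talks only to its neighbors. This paper determines how the
attainable accuracy depends on the curvature of $\M$ and on the number of agents.

\subsection{Literature Review}
Rates below refer to the squared proximal residual after $T$ samples per agent. Davis and
Drusvyatskiy \cite{DD} analyzed one-sided stochastic models through the Moreau envelope and
obtained $\mathcal O(T^{-1/2})$. Centralized extensions cover the Stiefel manifold \cite{Li} and
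proximally smooth sets \cite{DDS}. A distributed deterministic method on the Stiefel manifold
appears in \cite{Wang}.

The closest work is that of Zhao, Wang, Lei and Chen \cite{Z}. Their Theorem~4 gives the rate
$\mathcal O((1+\kg)/\sqrt T)$ for \eqref{p}. It requires at least
$t_0=\lceil\log_{\sigma_2}(1/(5\sqrt N))\rceil$ exchanges per sample, where $\sigma_2$ is the
second singular value of the weight matrix, and the bound does not improve with $N$. Acceleration
and the removal of multi-step consensus are left open there. Single-step consensus \cite{HD} and
momentum \cite{DH,Chen} on submanifolds have been analyzed for smooth costs.

In Euclidean convex optimization, parallel speedup is obtained by applying Nesterov's method
\cite{Nes} after randomized smoothing \cite{DBW,Sca18} or after Moreau smoothing of each sample
\cite{Wood}. For weakly-convex costs, Mai and Johansson \cite{MJ} analyzed heavy-ball momentum by
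combining an energy function with the envelope. Deng and Gao obtained minibatch speedup, first by
solving one subproblem for the whole batch \cite{DG21}, and then by smoothing and acceleration
inside a proximal point loop \cite{DG25}. These three works are centralized and Euclidean. The
decentralized method of \cite{Wan} is Euclidean and targets Goldstein stationarity. We borrow
smoothing and the energy viewpoint from this literature, and Chebyshev mixing with batching from
\cite{Sca17,LD}.

Lower bounds for stationarity rest on chains of hidden directions \cite{Car,Arj}. For Euclidean
weakly-convex functions the order $T^{-1/2}$ is optimal \cite{LP}, also for large initial gaps
\cite{LW}, and in very high dimension parallel subgradient queries do not help \cite{Liu}.
Intrinsic curvature is known to slow down geodesically convex optimization \cite{CB}. We know of no
earlier lower bound for \eqref{p} that grows with $\kg$. Table~\ref{tab} compares the rates.

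\begin{table}[h]
\centering
\caption{Rates for nonsmooth weakly-convex costs. The full second terms are in Theorem~\ref{main}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Setting & Exchanges per sample & Rate\\
\midrule
\cite{DG25} & $\R^n$, centralized, batch size $N$ & -- & $\mathcal O((NT)^{-1/2}+T^{-2/3})$\\
\cite{Z} & submanifolds & $t_0$ & $\mathcal O((1+\kg)/\sqrt T)$\\
Theorem~\ref{main}(a) & submanifolds & $1$ & $\mathcal O(\sqrt{(1+\kg)/(NT)})+\mathcal O(T^{-3/5})$\\
Theorem~\ref{main}(b) & submanifolds & $1$ (batched) & $\mathcal O(\sqrt{(1+\kg)/(NT)})+\tilde{\mathcal O}(T^{-2/3})$\\
Theorem~\ref{lower} & submanifolds, large $\kg$ & unlimited & $\Omega(\sqrt{\kg/(NT)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
First, we give a single-loop method that uses the tangent subproblem and the retractions of
\cite{Z}. With one consensus step per iteration, the leading term of its error is at most
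\begin{equation}\label{lead}
97\,L\sqrt{\frac{(\rho+\tau+\kg L)\,\Delta}{NT}} .
\end{equation}
Here $L$, $\rho$ and $\tau$ are the Lipschitz, weak convexity and model accuracy constants, and
$\Delta$ bounds the initial gap. For small $\epsilon$, the number of samples per agent falls from
$\mathcal O((1+\kg)^2/\epsilon^2)$ in \cite{Z} to $\mathcal O((1+\kg)/(N\epsilon^2))$.

Second, for noiseless proximal point and prox-linear models the leading term vanishes, and the rate
improves from $T^{-1/2}$ to $\tilde{\mathcal O}(T^{-2/3})$.

Finally, we show that \eqref{lead} is optimal up to an absolute constant for all large $\kg$. The
hard costs are convex, so the factor $\sqrt{\kg}$ is caused by the constraint.

\subsection{Paper Organization}
Section~\ref{s2} fixes the geometry and the stationarity measure, and Section~\ref{s3} describes
the algorithm. Section~\ref{s4} contains the upper and lower bounds, and Section~\ref{s5} concludes.
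Three proofs are deferred to the Appendix.

\section{Preliminaries}\label{s2}
\noindent{\bf Notations.} The Euclidean norm and its operator norm are written $\|\cdot\|$. The
largest absolute row sum of a matrix is $\|\cdot\|_\infty$, and $J=\frac1N\mathbf 1\mathbf 1^\top$.
A bar over a vector denotes its average over the agents. Maps and selections of minimizers are taken
to be measurable.

\subsection{Riemannian Geometry}
The submanifold $\M$ is smooth, compact, connected and without boundary. Its dimension is $m\ge1$
and its geodesic distance is $d$. Let $\Pi_X$ be the orthogonal projector onto $T_X\M$, and let
$\Pi_X^\perp=I-\Pi_X$. As in \cite{Z}, the second fundamental form $\mathrm{II}$ and the continuous
retraction $\mathcal R_X:T_X\M\to\M$ satisfy
\[
\|\mathrm{II}(v,v)\|\le\kg\|v\|^2,\qquad \|\mathcal R_X(v)-X-v\|\le M_2\|v\|^2\qquad(v\in T_X\M).
\]
The exponential map qualifies with $M_2=\kg/2$.

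\begin{lemma}\label{geo}
Let $X,Y\in\M$, $d=d(X,Y)$ and $v\in T_X\M$.
\begin{itemize}
\item[(i)] $\|\Pi_X^\perp(Y-X)\|\le\kg d^2/2$ and $\|Y-X\|\ge d-\kg d^2/2$. In particular,
$d\le2\|Y-X\|$ if $d\le1/\kg$.
\item[(ii)] Parallel transport $\mathcal T$ along a minimizing geodesic from $X$ to $Y$ satisfies
$\|\mathcal Tv-v\|\le\kg d\|v\|$. Hence $\|\Pi_Y^\perp\Pi_X\|\le\kg d$ and $\|\Pi_X-\Pi_Y\|\le2\kg d$.
\item[(iii)] If $(M_2+5\kg)\|v\|\le1$, then $d(X,\mathcal R_X(v))\le4\|v\|$. For every $v$,
$\|\Pi^\perp_{\mathcal R_X(v)}\Pi_X\|\le(M_2+5\kg)\|v\|$.
\end{itemize}
\end{lemma}
\begin{proof}
A unit-speed geodesic has Euclidean acceleration at most $\kg$, so Taylor's formula gives (i), as in
\cite[Lemma~3]{Z}. Since $\ip{w}{\mathrm{II}(\cdot,\cdot)}$ is a symmetric bilinear form for each $w$,
we have $\|\mathrm{II}(u,v)\|\le\kg\|u\|\|v\|$. A parallel field $V$ along $\gamma$ satisfies
$\dot V=\mathrm{II}(\dot\gamma,V)$. Together with $\Pi_X-\Pi_Y=\Pi_Y^\perp\Pi_X-\Pi_Y\Pi_X^\perp$,
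this gives (ii).

If $(M_2+5\kg)\|v\|\le1$, then $\|\mathcal R_X(sv)-X\|\le2\|v\|<1/(2\kg)$ for $s\in[0,1]$. By (i) and
continuity, $d(X,\mathcal R_X(sv))$ never reaches $1/\kg$, so it is at most $4\|v\|$. The last claim
follows from (ii) for such $v$, and is trivial for the others.
\end{proof}

\subsection{Stationarity Measurements for Weakly-convex Functions}
Let $\Omega_X=\{Y\in\M:d(X,Y)\le1/\kg\}$. For $0<\lambda\le1/(12\kg L)$, define
\begin{equation}\label{env}
f_\lambda(X)=\min_{Y\in\Omega_X}\Big\{f(Y)+\frac1{2\lambda}\|Y-X\|^2\Big\},\qquad
\Theta(X)=\frac1{\lambda^2}\|P_{\lambda f}(X)-X\|^2,
\end{equation}
where $P_{\lambda f}(X)$ is a minimizer. Comparison with $Y=X$ gives
$\|P_{\lambda f}(X)-X\|\le2\lambda L$. So the minimizer is interior to $\Omega_X$, and $f$ has a
Riemannian subgradient there of squared norm at most $\Theta(X)$.

\begin{remark}\label{reach}
In \cite{Z} the minimum is taken over all of $\M$. If $\M$ has reach $R$ and $\|X-Y\|<2R$, then
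$d(X,Y)\le2R\arcsin(\|X-Y\|/(2R))\le\frac\pi2\|X-Y\|$ \cite{BLW}. Hence the two definitions coincide
whenever $\lambda L<R$. This holds on every $\M$ for small $\lambda$, and for every admissible
$\lambda$ on spheres and Stiefel manifolds.

A guarantee whose range of $\lambda$ ignores the reach has to be read locally. Take a dumbbell-shaped
plane curve with $\kg=1$ that passes horizontally through $(0,0)$ and also contains $(0,-\lambda)$,
and let $f_i(x)=x_2$ with exact models. Started at the origin, neither the method of \cite{Z} nor ours
moves. Yet the global proximal point is $(0,-\lambda)$, so the global residual stays equal to $1$.
\end{remark}

\section{Distributed Riemannian Stochastic Proximal Algorithm with Momentum}\label{s3}
\subsection{Problem Reformulation}
Agent $i$ keeps a copy $X_i\in\M$ of the variable. We use the cost, model and network assumptions of
\cite{Z}, with independence across agents made explicit.

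\begin{assumption}\label{a1}
Each $f_i$ is $L$-Lipschitz on $\R^n$, and $f_i+\frac\rho2\|\cdot\|^2$ is convex. For each $X\in\M$,
the model $F_{i,X}(\cdot,\xi)$ is almost surely $L$-Lipschitz and $\rho$-weakly-convex on $X+T_X\M$,
and
\[
\E F_{i,X}(X,\xi)=f_i(X),\qquad \E F_{i,X}(X+v,\xi)\le f_i(X+v)+\tfrac\tau2\|v\|^2\quad(v\in T_X\M).
\]
Each agent draws i.i.d.\ samples, independently of the other agents.
\end{assumption}

\begin{assumption}\label{a2}
The graph is undirected and connected. Its weight matrix $W$ is nonnegative, symmetric and doubly
stochastic, with $\sigma_2=\|W-J\|<1$.
\end{assumption}

Both assumptions are in force throughout. The agents start from a common point $X_0$, and $\Delta>0$
bounds $f(X_0)-\min_\M f$. Arbitrary starting points reduce to this case in $N-1$ exchanges, in each
of which every agent keeps the lexicographically smallest point it has seen. We fix
\begin{equation}\label{lam}
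0<\lambda\le\min\Big\{\frac1{12\kg L},\ \frac1{4\rho+2\tau+8\kg L}\Big\}.
\end{equation}
This range contains $(0,\nu/2]$, where $\nu$ is the threshold in \cite[Theorem~3]{Z}.

Measure lengths in units of $\lambda L$ and costs in units of $\lambda L^2$. This replaces
$(\rho,\tau,\kg,M_2,\Delta,\Theta)$ by
$(\lambda\rho,\lambda\tau,\lambda L\kg,\lambda LM_2,\Delta/(\lambda L^2),\Theta/L^2)$, and gives
\begin{equation}\label{norm}
L=\lambda=1,\qquad \kg\le\tfrac1{12},\qquad \rho+\tfrac\tau2+2\kg\le\tfrac14 .
\end{equation}
The algorithm and its analysis are written in these units. Theorems~\ref{main} and~\ref{lower} and
Corollary~\ref{cor} are stated in the original ones.

\subsection{The Algorithm Framework}
For $0<\mu\le1$, the subproblem of \cite{Z} with $\beta=1/\mu$ defines
\begin{equation}\label{sub}
v=\arg\min_{w\in T_X\M}\Big\{F_{i,X}(X+w,\xi)+\frac1{2\mu}\|w\|^2\Big\},\qquad
\mathsf g_i^\mu(X,\xi)=-v/\mu .
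\end{equation}
A \emph{direction} at $X$ is a random tangent vector computed from one such subproblem, as specified
in Section~\ref{ex}. Let $Q$ be a polynomial in $W$ with $Q\mathbf 1=\mathbf 1$, $\|Q\|_\infty\le2$ and
\[
\Gamma:=\sum\nolimits_{s\ge1}\|Q^s-J\|_\infty<\infty .
\]

\noindent{\bf Algorithm 1.} Set $X_{i,0}=X_0$ and $u_{i,-1}=0$. At iteration $k\ge0$, agent $i$ lets
$g_{i,k}$ be the average of $B$ independent directions at $X_{i,k}$, and computes
\begin{equation}\label{alg}
\begin{aligned}
u_{i,k}&=(1-\theta)\sum\nolimits_jQ_{ij}(u_{j,k-1}+g_{j,k}),\\
s_{i,k}&=\Pi_{X_{i,k}}\Big(\sum\nolimits_jQ_{ij}(X_{j,k}-\eta g_{j,k})-X_{i,k}-\eta u_{i,k}\Big),\\
X_{i,k+1}&=\mathcal R_{X_{i,k}}(s_{i,k}).
\end{aligned}
\end{equation}
The two sums are formed in the same exchange. The momentum $u_{i,k}$ is an ambient vector and is never
transported. For one agent in flat space, \eqref{alg} is Nesterov's method with momentum $1-\theta$.

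\subsection{Algorithmic Examples}\label{ex}
Call a model \emph{two-sided} if, almost surely, $\tilde F_i(\cdot,\xi)$ is $L$-Lipschitz and
$|F_{i,X}(X+v,\xi)-\tilde F_i(X+v,\xi)|\le\frac\tau2\|v\|^2$ for $v\in T_X\M$. The proximal point and
prox-linear models of \cite{Z} are two-sided. The subgradient model in general is not. We treat three
cases, in which $\zeta$ is a standard Gaussian vector of $T_X\M$, independent of $\xi$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Case & Model & Direction $g$ at $X$ & $r$ & $\omega$\\
\midrule
I & any & $\mathsf g_i^\mu(X,\xi)$ & $\mu$ & $\mu$\\
II & two-sided & $\mathsf g_i^\mu(X,\xi)$ & $\mu$ & $r^2$\\
III & any & $\Pi_X\,\mathsf g_i^{\mu^2}(\mathcal R_X(\mu\zeta),\xi)$ & $\sqrt m\,\mu$ & $r^2$\\
\bottomrule
\end{tabular}
\end{center}
The vector $\mathsf g_i^\mu(X,\xi)$ is a subgradient at $v$ of $w\mapsto F_{i,X}(X+w,\xi)$ on $T_X\M$.
Thus $\|g\|\le L$ in every case. Write $G_i(X)=\E g$, and let $\sigma\le L$ satisfy
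$\E\|g-G_i(X)\|^2\le\sigma^2$ for all $i$, $X$ and $\mu$. The choice $\sigma=L$ is always valid.

We use two kinds of mixing. For $Q=W$, summing $\|W^s-J\|_\infty\le\min\{2,\sqrt N\sigma_2^s\}$ gives
$\Gamma\le(1+\ln N)/(1-\sigma_2)$. For a horizon of $K$ iterations, Chebyshev mixing is
\begin{equation}\label{cheb}
Q=\frac{\mathsf T_t(W/\sigma_2)}{\mathsf T_t(1/\sigma_2)},\qquad
t=\Big\lceil\frac{\ln(4\sqrt{NK})}{\sqrt{1-\sigma_2}}\Big\rceil ,
\end{equation}
where $\mathsf T_t$ is the Chebyshev polynomial of degree $t$ (take $Q=W$ if $\sigma_2=0$). It costs $t$
exchanges. Since $\mathsf T_t(1/\sigma_2)\ge\frac12e^{t\sqrt{1-\sigma_2}}$, we have
$\|Q-J\|_\infty\le1/(2\sqrt K)$. Hence $\|Q\|_\infty\le2$ and $\Gamma\le K^{-1/2}$.

\section{Main Results}\label{s4}
In the upper bounds, $C$ denotes constants that depend only on $\lambda LM_2$. For the exponential map
they are absolute. The parameters satisfy
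\begin{equation}\label{par}
\theta>0,\qquad 0<\eta\le\theta^2/H,\qquad \theta^2(1+\Gamma)^4\le\mu,\qquad r\le1,
\end{equation}
where $H$ is a sufficiently large constant depending only on $\lambda LM_2$. The proofs place finitely
many lower bounds on $H$, and up to Theorem~\ref{descent} no constant $C$ depends on $H$. Note that
$\theta\le1$, $\mu\le r$ and $\mu^2\le\omega$.

\subsection{Key Lemmas}
The first lemma bounds the residual by a gap in function values.

\begin{lemma}\label{gap}
For every $X\in\M$, $\Theta(X)\le4(f(X)-f_\lambda(X))$.
\end{lemma}
\begin{proof}
Let $P=P_{\lambda f}(X)$. Then $\|P-X\|\le2$, so Lemma~\ref{geo}(i) gives first $d(X,P)\le4$ and then
$d(X,P)\le\frac65\|P-X\|$. By optimality, there is $g\in\partial f(P)$ such that $w=g+P-X$ is normal at
$P$. As $\|w\|\le3$, we get $|\ip w{X-P}|\le\frac52\kg\|X-P\|^2$. Weak convexity yields
\[
f(X)\ge f(P)+\big(1-\tfrac\rho2-\tfrac52\kg\big)\|X-P\|^2\ge f_\lambda(X)+\tfrac14\|X-P\|^2,
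\]
because $\frac\rho2+\frac52\kg\le\frac14$ by \eqref{norm}.
\end{proof}

The second lemma shows that $G_i$ acts both as an approximate subgradient of $f_i$ and as the gradient
of a smooth function. It is proved in Appendix~A.

\begin{lemma}\label{oracle}
In each of Cases I--III there are functions $\phi_i:\M\to\R$ with $|\phi_i-f_i|\le Cr$ such that,
whenever $d(X,Y)\le6$,
\begin{align}
f_i(Y)&\ge f_i(X)+\ip{G_i(X)}{Y-X}-\tfrac14\|Y-X\|^2-Cr,\label{o1}\\
\phi_i(Y)&\ge\phi_i(X)+\ip{G_i(X)}{Y-X}+\tfrac\mu4\|G_i(X)-G_i(Y)\|^2-C\big(d(X,Y)^2+\omega\big).\label{o2}
\end{align}
\end{lemma}

\subsection{Consensus Analysis}
Set $\Pi_k=\Pi_{X_{1,k}}$ and
\[
e_k=\max_i\|X_{i,k}-\bar X_k\|,\qquad E=16\eta(1+\Gamma)^2,\qquad \delta_k=E+\eta\|\bar u_k\| .
\]
Since $\bar u_k=(1-\theta)(\bar u_{k-1}+\bar g_k)$, we have $\|\bar u_k\|\le1/\theta$. Then \eqref{par}
gives
\begin{equation}\label{small}
\eta\le E\le16\mu/H\le\mu,\qquad E^2\le256\eta\mu/H\le\eta\mu,\qquad \delta_k^2\le289\eta/H .
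\end{equation}
Define the geometric error $\varepsilon_{i,k}$ by
\begin{equation}\label{lin}
X_{i,k+1}=\sum\nolimits_jQ_{ij}(X_{j,k}-\eta g_{j,k})-\eta\Pi_ku_{i,k}+\varepsilon_{i,k}.
\end{equation}
The next theorem, proved in Appendix~B, shows that this error is of second order. It needs no lower
bound on the number of consensus steps.

\begin{theorem}\label{cons}
Under \eqref{par}, almost surely, for all $i,j,k$,
\[
d(X_{i,k},X_{j,k})\le E,\quad e_k\le E/4,\quad d(X_{i,k},X_{i,k+1})\le12\delta_k,\quad
\|\varepsilon_{i,k}\|\le C\delta_k^2\le\eta .
\]
Moreover, $\sum_{k<K}e_k^2\le CK\eta^2\Gamma^2(1+\Gamma)^2+C\mu\sum_{k<K}\delta_k^2$.
\end{theorem}

\subsection{Convergence Results}
Let $Y_k\in\M$ be any random points with $d(Y_k,X_{1,k})\le E$, and put
\[
\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\E\,\Theta(Y_k).
\]
By Theorem~\ref{cons}, $Y_k$ may be the iterate of any agent. It may also be the induced arithmetic mean
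used in \cite{Z}, that is, the point of $\Omega_{X_{1,k}}$ nearest to $\bar X_k$, since this point is
within Euclidean distance $2e_k\le E/2$ of $X_{1,k}$. Under the reach condition of Remark~\ref{reach},
it is also the nearest point of $\M$. Write
\[
h=\frac\eta\theta,\qquad \varsigma^2=\frac{\sigma^2}{NB},\qquad
\mathcal A=\frac{1+\Delta}{\theta K}+r+\frac\omega\theta+\frac{\theta^3\Gamma^2(1+\Gamma)^2}\mu .
\]
We first bound the kinetic energy. Only the variance $\varsigma^2$ of the network average enters its
leading term, which is the source of the speedup.

\begin{lemma}\label{energy}
Under \eqref{par}, $U:=\frac\eta K\sum_{k=0}^{K}\E\|\bar u_k\|^2\le3h\varsigma^2+C\mathcal A$.
\end{lemma}
\begin{proof}
Let $G_{i,k}=G_i(X_{i,k})$, $\Phi_k=\frac1N\sum_i\phi_i(X_{i,k})$ and
$D_k=\frac1N\sum_i\|G_{i,k+1}-G_{i,k}\|^2$. Given the samples drawn before iteration $k$, the vector
$\bar g_k$ has mean $\bar G_k$ and variance at most $\varsigma^2$. Apply \eqref{o2} with $X=X_{i,k+1}$
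and $Y=X_{i,k}$:
\[
\Phi_{k+1}-\Phi_k\le\frac1N\sum_i\ip{G_{i,k+1}}{X_{i,k+1}-X_{i,k}}-\frac\mu4D_k+C(\delta_k^2+\omega).
\]
Put $x_{i,k}=X_{i,k}-\bar X_k$, so that $x_{i,0}=0$. Summation by parts gives
\[
\sum_{k<K}\ip{G_{i,k+1}}{x_{i,k+1}-x_{i,k}}=\ip{G_{i,K}}{x_{i,K}}-\sum_{k<K}\ip{G_{i,k+1}-G_{i,k}}{x_{i,k}} .
\]
The average of the right side over $i$ is at most $E+\sum_{k<K}(\frac\mu8D_k+\frac2\mu e_k^2)$.
Averaging \eqref{lin} gives
\begin{equation}\label{mean}
\bar X_{k+1}-\bar X_k=-\eta\bar g_k-\eta\Pi_k\bar u_k+\bar\varepsilon_k .
\end{equation}
Lemma~\ref{geo}(ii) gives $\|\Pi_k^\perp\bar G_{k+1}\|\le13\kg\delta_k$. Also
$\eta\|\bar u_k\|\le\delta_k$. Therefore
\begin{equation}\label{en1}
\Phi_K-\Phi_0\le E+\sum_{k<K}\Big(-\eta\ip{\bar G_{k+1}}{\bar g_k+\bar u_k}-\frac\mu8D_k+\frac2\mu e_k^2
+C(\delta_k^2+\omega)\Big).
\end{equation}
Since $(1+2\theta)(1-\theta)^2\le1$, we have $(1+2\theta)\|\bar u_{k+1}\|^2\le\|\bar u_k+\bar g_{k+1}\|^2$.
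Hence
\[
-2\E\ip{\bar G_{k+1}}{\bar u_k}\le\E\big[\|\bar u_k\|^2-(1+2\theta)\|\bar u_{k+1}\|^2+\|\bar G_{k+1}\|^2\big]
+\varsigma^2 .
\]
On every sample path,
\[
-2\ip{\bar G_{k+1}}{\bar g_k}\le\|\bar G_{k+1}-\bar g_k\|^2-\|\bar G_{k+1}\|^2
\le2D_k+2\|\bar g_k-\bar G_k\|^2-\|\bar G_{k+1}\|^2 .
\]
Insert both bounds into \eqref{en1}. The terms $\|\bar G_{k+1}\|^2$ cancel, and the terms $D_k$ can be
dropped because $\eta\le\mu/8$. Now use $\|\bar u_0\|\le1$, $\Phi_0-\Phi_K\le\Delta+Cr$,
Theorem~\ref{cons} and $\delta_k^2\le2\omega+2\eta^2\|\bar u_k\|^2$. The result is
\[
\theta KU\le\Delta+Cr+\tfrac32K\eta\varsigma^2+C\eta KU+CK\big(\omega+\eta^2\Gamma^2(1+\Gamma)^2/\mu\big).
\]
For large $H$ we have $C\eta\le\theta/2$. Absorbing that term and using $\eta\le\theta^2$ proves the
lemma.
\end{proof}

We next convert this bound into stationarity through a second difference of the envelope. The argument
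needs neither uniqueness nor continuity of the proximal map.

\begin{theorem}\label{descent}
Under \eqref{par}, $\mathcal E_K\le\dfrac{4\Delta}{hK}+48h\varsigma^2+C\mathcal A$.
\end{theorem}
\begin{proof}
\emph{An auxiliary sequence.} Let $z_{-1}=z_0=X_0$ and $z_{k+1}=\bar X_k-\eta\bar g_k$. At negative
indices, set $\bar u,\bar g,\bar\varepsilon,\delta$ to zero and $X_{1,k}=X_0$. By \eqref{mean},
\begin{equation}\label{z}
\bar X_k-z_k=-\eta\Pi_{k-1}\bar u_{k-1}+\bar\varepsilon_{k-1},\qquad
\|z_{k+1}-z_k\|\le\eta\|\bar u_{k-1}\|+2\eta .
\end{equation}
The recursion for $\bar u_{k-1}$ then gives
\begin{equation}\label{second}
z_{k+1}-z_k+(1-\theta)(z_{k-1}-z_k)=-\eta\bar g_k+\nu_k,
\end{equation}
where
\[
\nu_k=\bar\varepsilon_{k-1}-(1-\theta)\bar\varepsilon_{k-2}
+\eta(1-\theta)\big(\Pi_{k-1}^\perp\bar g_{k-1}+(\Pi_{k-2}-\Pi_{k-1})\bar u_{k-2}\big).
\]
Lemma~\ref{geo}(ii) and Theorem~\ref{cons} give $\|\nu_k\|\le C(\delta_{k-1}^2+\delta_{k-2}^2)$. By
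\eqref{small}, for large $H$,
\begin{equation}\label{nu}
\|\nu_k\|^2/\eta\le\tfrac14(\delta_{k-1}^2+\delta_{k-2}^2)
\le\tfrac12\eta^2(\|\bar u_{k-1}\|^2+\|\bar u_{k-2}\|^2)+\eta\mu .
\end{equation}
By \eqref{z}, the point $Y_k$ and every $X_{i,k}$ lie within Euclidean distance
$b_k:=\eta\|\bar u_{k-1}\|+3E\le\frac14$ of $z_k$.

\emph{The second difference.} Define
\[
\Psi_k=\min_{Y\in\Omega_{X_{1,k}}}\{f(Y)+\tfrac12\|Y-z_k\|^2\},\qquad S_k=f(z_k)-\Psi_k,
\]
and let $p_k$ be a minimizer. Comparison with $Y=X_{1,k}$ gives $\|p_k-X_{1,k}\|\le2+2b_k$. Hence
$d(p_k,X_{1,k})\le5$ and $\|p_k-z_k\|\le3$. Since $1/\kg\ge12$, the point $p_k$ is feasible in the
problems that define $\Psi_{k+1}$ and $\Psi_{k-1}$. Therefore
\begin{equation}\label{pm}
\Psi_{k\pm1}-\Psi_k\le\ip{z_k-p_k}{z_{k\pm1}-z_k}+\tfrac12\|z_{k\pm1}-z_k\|^2 .
\end{equation}
Put $V_k=\Psi_{k+1}-\Psi_k+(1-\theta)(\Psi_{k-1}-\Psi_k)$. Combining \eqref{z}--\eqref{pm} with
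$\ip{z_k-p_k}{\nu_k}\le\frac\eta4\|z_k-p_k\|^2+\|\nu_k\|^2/\eta$ yields
\begin{equation}\label{V}
V_k\le\eta\ip{\bar g_k}{p_k-z_k}+\tfrac\eta4\|p_k-z_k\|^2
+\tfrac32\eta^2(\|\bar u_{k-1}\|^2+\|\bar u_{k-2}\|^2)+C\eta r .
\end{equation}

\emph{Descent.} The points $p_k$ and $z_k$ are determined before iteration $k$, so in expectation
$\bar g_k$ may be replaced by $\bar G_k$. Apply \eqref{o1} with $X=X_{i,k}$ and $Y=p_k$. Replacing
$X_{i,k}$ by $z_k$ in that inequality costs at most $4b_k$. Averaging over $i$ gives
\[
\ip{\bar G_k}{p_k-z_k}\le f(p_k)-f(z_k)+\tfrac14\|p_k-z_k\|^2+4b_k+Cr
=-S_k-\tfrac14\|p_k-z_k\|^2+4b_k+Cr .
\]
The point $P_{\lambda f}(Y_k)$ is feasible for $\Psi_k$ and is within Euclidean distance $2$ of $Y_k$.
So $\Psi_k\le f_\lambda(Y_k)+3b_k$, and Lemma~\ref{gap} gives $\frac14\Theta(Y_k)\le S_k+4b_k$. Also
$8b_k\le\eta\|\bar u_{k-1}\|^2+Cr$. With these bounds, \eqref{V} becomes
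\[
\tfrac\eta4\E\,\Theta(Y_k)\le-\E V_k+\eta^2\E\big[\tfrac52\|\bar u_{k-1}\|^2+\tfrac32\|\bar u_{k-2}\|^2\big]
+C\eta r .
\]
Finally, $\Psi_{-1}=\Psi_0\le f(X_0)$ and $\Psi_{K-1}\ge\min_\M f$. By \eqref{z} and \eqref{pm},
\[
-\sum_{k<K}V_k=\theta(\Psi_0-\Psi_{K-1})+\Psi_{K-1}-\Psi_K\le\theta\Delta+C\eta/\theta .
\]
Summing over $k$ gives $\frac14\mathcal E_K\le\Delta/(hK)+4U+C\mathcal A$, and Lemma~\ref{energy}
completes the proof.
\end{proof}

Tuning the parameters gives the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} and condition \eqref{lam} hold, and put
$\bar\Delta=1+\Delta/(\lambda L^2)$. Let $a=1$ in Case II and $a=\sqrt m$ in Case III. With the
parameters given in the proof, Algorithm~1 satisfies the following.
\begin{itemize}
\item[(a)] In Cases II and III, let $Q=W$, $B=1$, $T=K$ and $\Xi=a(1+\Gamma)^4$. If
$T\ge\Xi^2\bar\Delta$, then
\[
\mathcal E_K\le28\,\sigma\sqrt{\frac\Delta{\lambda NT}}+CL^2\,\Xi^{1/5}\Big(\frac{\bar\Delta}T\Big)^{3/5}.
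\]
\item[(b)] In Cases II and III, use \eqref{cheb} with $B=t$ and $T=tK$. If $K\ge4096a^2\bar\Delta$, then
\[
\mathcal E_K\le28\,\sigma\sqrt{\frac\Delta{\lambda NT}}
+CL^2a^{1/3}\Big(\frac{\bar\Delta\,\ln(NT)}{\sqrt{1-\sigma_2}\;T}\Big)^{2/3}.
\]
\item[(c)] In Case I, let $Q$ be any positive power of $W$, and let $B=1$. If $K\ge\bar\Delta$, then
$\mathcal E_K\le CL^2(1+\Gamma)^2\sqrt{\bar\Delta/K}$.
\end{itemize}
In (a) and (b), each agent uses $T$ samples, $T$ subproblems and $T$ exchanges. Almost surely,
$\max_{i,j,k}d(X_{i,k},X_{j,k})$ is $\mathcal O(K^{-3/5})$, $\mathcal O(K^{-2/3})$ and
$\mathcal O(K^{-1})$ in the three parts, respectively.
\end{theorem}
\begin{proof}
Work in the units \eqref{norm}. In all parts take
\[
\eta=h\theta,\qquad h=\min\Big\{\frac\theta H,\ \frac1{4\varsigma}\sqrt{\frac\Delta K}\Big\},
\]
with $h=\theta/H$ if $\varsigma=0$. Once \eqref{par} is verified, Theorem~\ref{descent} gives
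$\mathcal E_K\le28\varsigma\sqrt{\Delta/K}+C\mathcal A$, where $C$ now absorbs $H$.

(a) Take $\theta=\Xi^{-1/5}(\bar\Delta/K)^{2/5}$ and $\mu=\theta^{3/2}\Xi^{1/2}/a$. Then
$\theta\Xi\le1$. Hence $r=\theta\sqrt{\theta\Xi}\le\theta\le1$ and
$\theta^2(1+\Gamma)^4=\mu\sqrt{\theta\Xi}\le\mu$, so \eqref{par} holds. Each term of $\mathcal A$ is at
most $r=\Xi^{1/5}(\bar\Delta/K)^{3/5}$.

(b) Take $\theta=(\bar\Delta/(aK))^{1/3}\le1/(16a)$ and $\mu=16\theta^2$. Then $r\le\theta$ and
$\Gamma^2\le1/K\le\theta$. So \eqref{par} holds, and
$\mathcal A\le Ca\theta^2=Ca^{1/3}(\bar\Delta t/T)^{2/3}$.

(c) Take $\mu=\bar\Delta/K$ and $\theta=\sqrt\mu/(1+\Gamma)^2$. Then \eqref{par} holds, and each term of
$\mathcal A$ is at most $(1+\Gamma)^2\sqrt\mu$.

The consensus bounds follow from $E\le\mu$.
\end{proof}

\begin{remark}
(1) Taking $\lambda=1/(12(\rho+\tau+\kg L))$ and $\sigma=L$ gives \eqref{lead}. Through Case III, this
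holds for every model allowed in \cite{Z}. For deterministic models in Case II we have $\sigma=0$, and
only the second term remains.

(2) Part (c) has no speedup, but it is dimension-free for every model. With $Q=W^{t_0}$ as in \cite{Z},
we have $\Gamma\le1/4$ and the rate is $\mathcal O(\sqrt{(1+\kg)/K})$. The factor $a$ in Case III is
consistent with the Euclidean lower bound of \cite{Liu}.
\end{remark}

\subsection{Optimality of the Leading Term}
An \emph{algorithm with budget $S$} is a randomized procedure that knows $\M$ and learns about the costs
only through the solutions of $S$ subproblems \eqref{sub}. Each subproblem uses a fresh sample. Its
agent, its point of $\M$ and its step size are chosen adaptively. Communication and computation are
unlimited, and the output is any point of $\M$. Algorithm~1 and the method of \cite{Z} have budget
$S=NT$. The next theorem is proved in Appendix~C.

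\begin{theorem}\label{lower}
There are absolute constants $c,C_0>0$ with the following property. Let $\kg\Delta\ge C_0L$ and
$0<\lambda\le1/(12\kg L)$, and let $S$ exceed a threshold that depends only on $\kg\Delta/L$. Then there
is a product of spheres $\M$, with curvature bound $\kg$ and dimension at most $C_0\sqrt S\ln S$, on which
every algorithm with budget $S$ has
\[
\E\,\Theta(X_{\rm out})\ge c\,L\sqrt{\frac{\kg L\Delta}S}
\]
for some instance of Assumption~\ref{a1}. The instance has $\rho=\tau=0$, linear models,
$f_1=\dots=f_N$ and $\max_\M f-\min_\M f\le\Delta$.
\end{theorem}

\begin{corollary}\label{cor}
Fix the network and $L,\Delta,\rho,\tau$. Let $\kg\ge\max\{C_0L/\Delta,(\rho+\tau)/L\}$ and
$\lambda=1/(12\kg L)$. Consider all instances with these parameters on manifolds of dimension at most
$T^{3/4}$. For all large $T$, the minimax value of $\E\,\Theta(X_{\rm out})$ over algorithms with budget
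$NT$ lies between two absolute constant multiples of $L\sqrt{\kg L\Delta/(NT)}$. Algorithm~1 attains this
order with $Q=W$.
\end{corollary}
\begin{proof}
Theorem~\ref{lower} with $S=NT$ gives the lower bound. For the upper bound, apply
Theorem~\ref{main}(a) in Case III with the exponential map, and output $X_{1,k}$ for a uniformly random
$k<K$. The second term is $\mathcal O(m^{1/10}T^{-3/5})=o(T^{-1/2})$.
\end{proof}

\section{Conclusion}\label{s5}
Smoothing and momentum give the retraction-based proximal framework a linear speedup with one consensus
step per iteration. For large curvature, the resulting leading term $\sqrt{\kg/(NT)}$ is optimal. We do
not claim that the second terms in Theorem~\ref{main} are optimal. The lower bound uses subgradient
models and one query per sample. It does not cover algorithms that reuse samples or read exact function
values, nor the subclass of two-sided models.

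\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{oracle}}
Drop the index $i$, and write $d=d(X,Y)$ and $\bar\rho=\rho+\tau/2$. Let $v$ and
$\mathsf g=\mathsf g^\mu(X,\xi)$ be as in \eqref{sub}, so that $\|v\|\le\mu$. Weak convexity of the model
gives, for $w\in T_X\M$,
\begin{equation}\label{A1}
F_X(X+w,\xi)\ge F_X(X+v,\xi)+\ip{\mathsf g}{w-v}-\rho\|w\|^2-\rho\mu^2 .
\end{equation}
We have $F_X(X+v,\xi)\ge F_X(X,\xi)-\mu$ and $\ip{\mathsf g}v\le0$. Taking expectations gives
\begin{equation}\label{A2}
f(X+w)\ge f(X)+\ip{\E\mathsf g^\mu(X,\xi)}w-\bar\rho\|w\|^2-2\mu .
\end{equation}
We also use two consequences of Lemma~\ref{geo}. First,
\begin{equation}\label{A3}
f(Y)\ge f(X+\Pi_X(Y-X))-2\kg\|Y-X\|^2 .
\end{equation}
Second, if $w\in T_Y\M$ has $\|w\|\le\mu$ and $w'=\Pi_X(Y+w-X)$, then
\begin{equation}\label{A4}
\|w'\|\le d+\mu,\qquad \|Y+w-(X+w')\|\le\kg d^2/2+\kg d\mu .
\end{equation}

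\emph{Case I.} Inequality \eqref{o1} follows from \eqref{A2}, \eqref{A3} and \eqref{norm}. With
$\phi=f$ it implies \eqref{o2}, because $\frac\mu4\|G(X)-G(Y)\|^2\le\mu=\omega$.

\emph{Case II.} Inequality \eqref{o1} is unchanged. Let
$\phi(X)=\E[\tilde F(X+v,\xi)+\|v\|^2/(2\mu)]$, so that $|\phi-f|\le3\mu/2$. Let $w$ solve \eqref{sub}
at $Y$ with the same $\xi$; this coupling is used only in the analysis. By \eqref{A4}, two-sidedness and
\eqref{A1} at $w'$,
\[
\tilde F(Y+w,\xi)\ge\tilde F(X+v,\xi)+\ip{\mathsf g}{Y-X}+\ip{\mathsf g}{w-v}-C(d^2+\mu^2).
\]
Since $\mathsf g=-v/\mu$,
\[
\ip{\mathsf g}{w-v}+\frac{\|w\|^2-\|v\|^2}{2\mu}=\frac{\|w-v\|^2}{2\mu}
=\frac\mu2\|\mathsf g^\mu(X,\xi)-\mathsf g^\mu(Y,\xi)\|^2 .
\]
Taking expectations and using Jensen's inequality gives \eqref{o2}.

\emph{Case III.} For $w\in T_X\M$ let $\varphi_X(w)=\E f(X+w+\mu\zeta)$, and put
$\phi(X)=\varphi_X(0)$. Then $|\varphi_X(w)-f(X+w)|\le r$. The identity
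$\nabla\varphi_X(w)=\mu^{-1}\E[f(X+w+\mu\zeta)\zeta]$, tested against unit vectors, shows that
$\nabla\varphi_X$ is $\mu^{-1}$-Lipschitz.

Let $Z=\mathcal R_X(\mu\zeta)$. Then $\|Z-X-\mu\zeta\|\le M_2\mu^2\|\zeta\|^2$, and
$\|\Pi_Z^\perp w\|\le C\mu\|\zeta\|\|w\|$ by Lemma~\ref{geo}(iii). Apply \eqref{A2} at $Z$, with step
$\mu^2$ and tangent vector $\Pi_Zw$, and average over $\zeta$. This gives
\begin{equation}\label{A5}
\varphi_X(w)\ge\phi(X)+\ip{G(X)}w-\bar\rho\|w\|^2-C(r\|w\|+r^2).
\end{equation}
Together with \eqref{A3} and $d\le6$, it proves \eqref{o1}.

Now let $w\in T_Y\M$ with $\|w\|\le\mu$. Couple the Gaussian vectors at $X$ and $Y$ by parallel
transport. Lemma~\ref{geo}(ii), \eqref{A4} and \eqref{A5} give
\[
\varphi_Y(w)\ge\varphi_X(w')-C(d^2+r^2)\ge\phi(X)+\ip{G(X)}{Y-X+w}-C(d^2+r^2).
\]
Smoothness of $\varphi_Y$, followed by \eqref{A5} at $Y$ with $-w$, gives
\[
\varphi_Y(w)\le2\phi(Y)+\|w\|^2/\mu-\varphi_Y(-w)\le\phi(Y)+\ip{G(Y)}w+\|w\|^2/\mu+Cr^2 .
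\]
Combine the two displays with $w=\frac\mu2\Pi_Y(G(X)-G(Y))$. Since
$\|\Pi_Y^\perp(G(X)-G(Y))\|\le\kg d$, we obtain \eqref{o2}. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{cons}}
Bold letters stack the agents' vectors. Let $\gamma_s=\|Q^s-J\|_\infty$, so that
$\sum_{s\ge0}\gamma_s\le2+\Gamma$. Unrolling \eqref{alg} gives
$(I-J)\mathbf u_k=\sum_{s=1}^{k+1}(1-\theta)^s(Q^s-J)\mathbf g_{k+1-s}$. Hence
$\|u_{i,k}-\bar u_k\|\le\Gamma$ and $\eta\|u_{i,k}\|\le\delta_k$.

We argue by induction. Suppose that all pairwise geodesic distances are at most $E$ up to time $k$, which
is true for $k=0$. Then
\[
\|s_{i,k}\|\le2E+2\eta+\eta\Gamma+\eta\|\bar u_k\|\le3\delta_k .
\]
For large $H$, Lemma~\ref{geo}(iii) gives $d(X_{i,k},X_{i,k+1})\le12\delta_k$. Comparing \eqref{alg} with
\eqref{lin},
\[
\varepsilon_{i,k}=\big(X_{i,k+1}-X_{i,k}-s_{i,k}\big)
-\Pi^\perp_{X_{i,k}}\sum\nolimits_jQ_{ij}(X_{j,k}-X_{i,k}-\eta g_{j,k})+\eta(\Pi_k-\Pi_{X_{i,k}})u_{i,k}.
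\]
Since $g_{j,k}$ is tangent at $X_{j,k}$, Lemma~\ref{geo} and \eqref{small} give, for large $H$,
\[
\|\varepsilon_{i,k}\|\le9M_2\delta_k^2+\kg E^2+2\kg\eta E+2\kg E\delta_k\le(9M_2+1)\delta_k^2\le\eta .
\]
The projector $\Pi_k$ is the same for all agents, so it commutes with $Q$ and $J$. Unrolling \eqref{lin}
gives
\[
(I-J)\mathbf X_{k+1}=\sum_{s=0}^k\Big[-\eta(Q^{s+1}-J)\mathbf g_{k-s}
+(Q^s-J)\big(\boldsymbol\varepsilon_{k-s}-\eta\Pi_{k-s}(I-J)\mathbf u_{k-s}\big)\Big].
\]
Therefore
\begin{equation}\label{B1}
e_{k+1}\le\eta\Gamma(3+\Gamma)+(9M_2+1)\sum_{s=0}^k\gamma_s\delta_{k-s}^2
\le\eta\Gamma(3+\Gamma)+\eta(2+\Gamma)\le E/4 .
\end{equation}
We also have $d(X_{i,k+1},X_{j,k+1})\le E+24\delta_k\le1/\kg$. Lemma~\ref{geo}(i) improves this to
$d(X_{i,k+1},X_{j,k+1})\le4e_{k+1}\le E$, which closes the induction.

For the last claim, square the first inequality in \eqref{B1} and sum over $k$. By Young's convolution
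inequality, the second term contributes at most $C(2+\Gamma)^2\sum_{k<K}\delta_k^4$. Finally,
$(2+\Gamma)^2\delta_k^2\le E\le\mu$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{lower}}
Hidden chains and soft projection come from \cite{Car}, and placing noise at the front of the chain comes
from \cite{Arj}. Staged constructions for large gaps appear in \cite{Liu,LW}. Here we need convex costs,
bounded noise and moderate dimension. Since $\M$ is compact, the maximizers and saddle points must also be
hard to find.

Symbols introduced in this appendix are local to it. The constants $c,C,C_1,C_2$ are absolute, and $C_q$
depends only on $q$. We first take $\kg=1$.

\emph{Step 1: construction.} Fix an integer $q\ge1$. Let $\ell$ be a multiple of $64$ that is large in
terms of $q$, and let $b=\lceil256\ln(q\ell)\rceil$. The manifold consists of the points
$X=(x,z_1,\dots,z_q)$ with
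\[
x=(x_0,y_1,\dots,y_\ell)\in\R\times(\R^b)^\ell,\quad\|x\|=1,\qquad z_j\in\R^b,\quad\|z_j\|=\sqrt\ell .
\]
Its curvature bound is $1$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on
$(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Put
\[
\psi_1=\max\psi',\quad\psi_2=1+2\psi_1,\quad\alpha=\frac1{512\psi_2^2},\quad
\alpha'=\frac\alpha{4\psi_1},\quad h=\sqrt{\frac\alpha{32\ell}} .
\]
Fix also a smooth nondecreasing function $A$ that vanishes on $[-\frac14,\frac14]$ and satisfies
$A'(\gamma)\ge1+6\psi_1$ for $\frac12\le|\gamma|\le\frac34$.

Draw independent uniform vectors $s_{j,l}\in\{\pm b^{-1/2}\}^b$ for $1\le j\le q$ and $1\le l\le\ell+1$.
With $\pi(w)=w/\sqrt{1+\|w\|^2}$, define
\[
c_{j,0}=1,\qquad c_{j,l}=\ip{s_{j,l}}{\pi(y_l/h)}\ \ (1\le l\le\ell),\qquad
\gamma_j=c_{j,\ell+1}=\ip{s_{j,\ell+1}}{z_j}/\sqrt\ell ,
\]
and
\begin{align*}
U_j&=\frac1{2\ell}\sum_{l=1}^\ell\psi(c_{j,l-1})(1+c_{j,l})\in[0,1],&
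W_j&=x_0(1+\alpha U_j)+\alpha'\psi(U_j)\gamma_j,\\
\chi_j&=(1-\psi(|\gamma_j|))\prod_{i<j}\psi(|\gamma_i|),&
V&=\sum_{j=1}^q\big(A(\gamma_j)+\chi_jW_j\big).
\end{align*}
All $q$ stages reuse the unit sphere, and the large spheres select the active stage. On $\M$ we have
$|W_j|\le3$, $\sum_j\chi_j\le1$ and $\max V-\min V\le C_2q$.

\emph{Step 2: if $|\gamma_q|<\frac12$, then $\|\grad V\|\ge c/\sqrt\ell$.} The Riemannian gradient of
$\gamma_i$ has norm $\sqrt{(1-\gamma_i^2)/\ell}$. Suppose first that some $|\gamma_i|$ lies in
$[\frac12,\frac34]$. Since $\sum_j|\partial\chi_j/\partial\gamma_i|\le2\psi_1$ and
$\partial W_i/\partial\gamma_i\ge0$, we get $\partial V/\partial\gamma_i\ge1$, and the claim follows.

Otherwise, let $j$ be the first index with $|\gamma_j|<\frac12$. Near $X$ we have
$V=\sum_iA(\gamma_i)+W_j$. If $c_{j,l}\ge\frac34$ for all $l\le\ell$, then $U_j\ge\frac78$ and
$\partial V/\partial\gamma_j\ge\alpha'$, which again suffices.

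In the remaining case, let $l\le\ell$ be the first index with $c_{j,l}<\frac34$. The Euclidean gradient
of $W_j$ in $x$ is $(\beta_0,\beta_1\nabla_yU_j)$, where $\beta_0\in[1,2]$ and
$|\beta_1-\alpha x_0|\le\alpha/4$. For a unit vector $e$, the vector $(-\ip ye,x_0e)$ is tangent to the
unit sphere and has norm at most $1$. Hence
\begin{equation}\label{C1}
\|\grad V\|\ge\|x_0\beta_1\nabla_yU_j-\beta_0y\| .
\end{equation}
The numbers $a_{l'}=2\ell\,\partial U_j/\partial c_{j,l'}$ lie in $[0,\psi_2]$, and $a_l\ge1$. Thus
$\|\beta_1\nabla_yU_j\|\le\alpha\psi_2/(h\sqrt\ell)=\frac14$. If $\|y\|\ge\frac12$, the right side of
\eqref{C1} is at least $\frac14$.

If $\|y\|<\frac12$, then $x_0\beta_1\in[\alpha/2,2\alpha]$. With $w=y_l/h$ and $s=s_{j,l}$, block $l$ of
the vector in \eqref{C1} equals
\[
\beta_0h\big(\Lambda\,D\pi(w)s-w\big),\qquad
\Lambda=\frac{16x_0\beta_1a_l}{\alpha\beta_0}\in[4,32\psi_2].
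\]
Put $t=\ip s{\pi(w)}$ and $\varrho=\sqrt{1+\|w\|^2}$. Then $D\pi(w)s=(s-t\pi(w))/\varrho$ and
$w=\varrho\,\pi(w)$. If the bracket vanished, we would have $\pi(w)=ts$ and $\Lambda(1-t^2)^2=t$. This is
impossible for $-1<t\le\frac34$, because $4(7/16)^2>\frac34$.

By rotation invariance we may take $s=(1,0)$ and $w\in\R^2$. On the closed set where $t\le\frac34$ and
$\Lambda\in[4,32\psi_2]$, the norm of the bracket is continuous, positive and coercive in $w$. It is
therefore bounded below by a positive absolute constant. So $\|\grad V\|\ge ch$, which proves the claim.

\emph{Step 3: a convex extension.} Let $\mathcal B$ be the convex hull of $\M$, a product of balls. As a
function of $(c_{j,l})_{l\le\ell}$, $U_j$ has a tridiagonal Hessian, and its first and second partial
derivatives are at most $C/\ell$ in absolute value. Different $c_{j,l}$ depend on different blocks $y_l$.
Hence $\|\nabla_yU_j\|\le C/(h\sqrt\ell)\le C$ and $\|\nabla_y^2U_j\|\le C/(\ell h^2)\le C$. On
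$\mathcal B$ it follows that
\[
\|\nabla_xV\|,\ \|\nabla^2_{xx}V\|\le C,\qquad\|\nabla_zV\|,\ \|\nabla^2_{xz}V\|\le C_q/\sqrt\ell,\qquad
\|\nabla^2_{zz}V\|\le C_q/\ell .
\]
With larger constants, $\tilde V=V+C\|x\|^2+(C_q/\ell)\sum_j\|z_j\|^2$ is convex on $\mathcal B$. For large
$\ell$, its gradient and Hessian there are bounded by an absolute constant $C_1$. On $\M$, the difference
$\tilde V-V$ is constant. The function
\[
f(X)=\min_{Y\in\mathcal B}\{\tilde V(Y)+C_1\|X-Y\|\}
\]
is convex and $C_1$-Lipschitz on the ambient space. It equals $\tilde V$ on $\mathcal B$, where
$\nabla\tilde V$ is a subgradient of it. On $\M$ we have $\|\Pi_X-\Pi_Y\|\le2\|X-Y\|$, so the field
$\grad f=\grad V$ is $C$-Lipschitz for the Euclidean distance.

\emph{Step 4: the models.} Order the indices $\iota=(j,l)$ lexicographically. Call $\iota$ \emph{early} if
$l\le\ell/2$. Call $X$ \emph{$\iota$-fresh} if $|c_{\iota'}(X)|<\frac14$ for all $\iota'\ge\iota$.

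Let $\iota=(j,l)$ be early. Near an $\iota$-fresh point, $\chi_{j'}=0$ for $j'>j$, and
$A(\gamma_{j'})=0$ for $j'\ge j$. Only the first $l$ terms of $U_j$ survive, so $U_j\le\frac12$ and
$\psi(U_j)=0$. Thus, locally,
\[
V=V_\iota+\frac\alpha{2\ell}\,x_0\,\psi(c_{j,l-1})\prod_{i<j}\psi(|\gamma_i|)\;\ip{s_\iota}{\pi(y_l/h)},
\]
where $V_\iota$ involves only the vectors $s_{\iota'}$ with $\iota'<\iota$. Consequently
$\grad V=\grad V_\iota+A_\iota(X)s_\iota$. The linear map $A_\iota(X):\R^b\to T_X\M$ involves only those
earlier vectors, and $\|A_\iota(X)\|\le C/\sqrt\ell$.

A sample $\xi$ consists of noisy copies $\hat s_\iota\in\{\pm\sqrt{\ell/b}\}^b$ of all the $s_\iota$.
Given the hidden vectors, their coordinates are independent and $\E\hat s_\iota=s_\iota$. Let $\iota$ be
the smallest early index for which $X$ is $\iota$-fresh, and set
\[
\mathsf G(X,\xi)=\grad V_\iota(X)+A_\iota(X)\hat s_\iota .
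\]
If there is no such index, set $\mathsf G(X,\xi)=\grad V(X)$. Then $\mathsf G$ is tangent,
$\E\mathsf G=\grad f$, and $\|\mathsf G\|\le C_1$ after enlarging $C_1$. The model
$F_X(Y,\xi)=f(X)+\ip{\mathsf G(X,\xi)}{Y-X}$ satisfies Assumption~\ref{a1} with $\rho=\tau=0$. The
solution of a subproblem reveals exactly $\mathsf G(X,\xi)$.

\emph{Step 5: the hidden vectors are learned slowly.} Suppose $S+1\le q\ell^2/128$. Count the output as a
query, and add dummy queries to reach $q\ell^2/128$ in total. Split the queries into consecutive phases of
length $\ell/64$, labeled in order by the $q\ell/2$ early indices.

Consider a simulated run whose oracle, during phase $\iota$, treats all the conditions
$|c_{\iota'}|<\frac14$ with $\iota'\ge\iota$ as true. If every simulated query is fresh for its phase, the
simulated and real runs coincide. The simulated queries of phase $\iota$ are functions of the algorithm's
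seed, of the vectors $s_{\iota'}$ with $\iota'<\iota$ and their copies, and of the $\ell/64$ copies of
$s_\iota$ drawn in this phase.

Let $\mathbb P_0$ be the law under which these last copies have independent fair signs. Under
$\mathbb P_0$, the queries of the phase are independent of $(s_{\iota'})_{\iota'\ge\iota}$. Each
$c_{\iota'}$ is the inner product of $s_{\iota'}$ with a vector of norm at most $1$. By Hoeffding's
inequality, the event $\mathcal F$ that some query of the phase is not $\iota$-fresh satisfies
\[
\mathbb P_0(\mathcal F)\le\frac\ell{64}\,q(\ell+1)\cdot2e^{-b/32}\le(q\ell)^2e^{-b/32}.
\]
The likelihood ratio of the true law to $\mathbb P_0$ is a product of $b\ell/64$ factors
$1\pm\ell^{-1/2}$. Its second moment under $\mathbb P_0$ is $(1+1/\ell)^{b\ell/64}\le e^{b/64}$. By the
Cauchy--Schwarz inequality,
\[
\mathbb P(\mathcal F)\le q\ell\,e^{-b/128}\le1/(q\ell).
\]
A union bound over the phases shows that, with probability at least $\frac12$, the real output has
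$|\gamma_q|<\frac14$. By Step 2, some fixed choice of the hidden vectors gives
$\E\|\grad f(X_{\rm out})\|^2\ge c/\ell$.

\emph{Step 6: scaling.} Replace $\M$ by $\M/\kg$ and $f$ by $\frac L{C_1\kg}f(\kg\,\cdot)$, and scale the
models in the same way. Take $q=\lfloor C_1\kg\Delta/(C_2L)\rfloor$, which is positive if $C_0$ is large.
The new cost and models are $L$-Lipschitz, and the range of the cost on $\M$ is at most $\Delta$. Let
$\ell$ be the smallest multiple of $64$ with $q\ell^2\ge128(S+1)$. For large $S$ we have
$\ell\le C\sqrt{S/q}$, and the dimension $\ell b+q(b-1)$ is at most $C_0\sqrt S\ln S$. Step 5 now gives
\[
\E\|\grad f(X_{\rm out})\|^2\ge cL^2\sqrt{q/S}\ge cL\sqrt{\kg L\Delta/S}.
\]
Finally, let $P=P_{\lambda f}(X)$. Optimality gives $\|\grad f(P)\|\le\|P-X\|/\lambda$, and $\grad f$ is
$C\kg L$-Lipschitz. Since $\lambda\kg L\le1$, we obtain $\|\grad f(X)\|^2\le C\,\Theta(X)$, which proves
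the theorem. \hfill$\blacksquare$

\end{document}
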